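# A Short Proof of the Subexponential Bound for D-Matrix Generalized Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Svensson and Vorobyov gave a randomized strongly subexponential algorithm for D-matrix Generalized Linear Complementarity Problems. We give a short proof of their bounds. An instance with $p$ rows and $k$ blocks, $n$ of them owned by Max, can be solved in an expected $p^{O(1)}2^{O(\sqrt{n\log n}+\sqrt{(k-n)\log(k-n)})}$ arithmetic operations. The proof assumes only Banach's fixed point theorem and Gaussian elimination. Given a strongly polynomial subroutine for the one-player case, which the original paper also imports, the bound becomes $p^{O(1)}2^{O(\sqrt{m\log m})}$ with $m=\min(n,k-n)$.

The main simplification is to number the rows of each block in binary and to recurse on a random *bit*. The elementary analysis known for two choices per block then covers any number of choices.

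## 1 Introduction

The *Generalized Linear Complementarity Problem* (GLCP) is due to Cottle and Dantzig [4]. Svensson and Vorobyov [18] singled out its *D-matrix* instances, which express simple stochastic games, and solved them in a subexponential expected number of operations, independent of the numbers in the input. Their proof tracks diagonal dominance through a sequence of eliminations, proves monotonicity of pivoting by a case analysis, and then quotes the probabilistic analyses of Kalai [11] and of Matoušek, Sharir and Welzl [15].

The most direct earlier route we know treats the problem as a game and applies [15], following Björklund and Vorobyov [2] or Halman [8]. Its core is a recurrence in two variables, solved in [15] by generating functions. Zwick [19] recently gave a concise treatment with a sharper two-variable recurrence, which he bounds by means of a differential equation.

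The case of *two* choices per block, due to Ludwig [14] and Gärtner [6], is much easier. It leads to a recurrence in one variable with an explicit solution. However, the usual reduction to this case replaces a block of $s$ choices by $s-1$ binary blocks, which destroys the bound.

We observe that $\lceil\log_2 s\rceil$ bits are enough, because the binary analysis does not require a pivot to change only one bit. This removes the two-variable recurrence from the proof. The matrix arguments of [18] also go: after a change of signs, they reduce to one comparison principle for monotone contractions.

We have not found this use of binary labels in the literature. The other ingredients are known, and we prove them in the form we need. The contraction and comparison arguments go back to Shapley [17] and to Hoffman and Karp [10], and the change of signs reverses the reduction in [18, Section 13]. The recursion and its analysis follow [14, 6]. Improving steps between non-adjacent points occur in Gärtner's abstract optimization problems [5]. For very large blocks we use Clarkson's reweighting [3], with a blockwise form of the sampling lemma of [7].

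A recent preprint [16] solves turn-based stochastic games in polynomial time by a much more involved method; see the account in [1]. The bound reported there depends on the bit length of the contraction factor, so it does not directly give the bounds considered here.

**Outline.** Sections 2–4 turn the problem into a fixed point equation and derive the properties of switching. Section 5 contains the algorithm. Section 6 is needed only when block sizes are superpolynomial in the number of their owner's blocks. Section 7 treats the one-player case, and Section 8 gives an application. Theorems 6.1, 7.1 and 7.2 are Theorems 11.1, 12.1 and 12.2 of [18], with the dependence on the number of rows, suppressed there, made explicit. Only the last one uses an imported one-player subroutine, as it does in [18].

## 2 D-Matrix GLCPs

Let $N$ be a real $p\times k$ matrix whose rows are partitioned into $k$ nonempty *blocks*, and let $q\in\mathbb R^p$.

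**Definition 2.1 (GLCP)** *The GLCP $(N,q)$ asks for $z\in\mathbb R^k$ such that*

$$z\ge0,\qquad w=q+Nz\ge 0,\qquad z_i\prod_{a\text{ in block }i}w_a=0\quad(i=1,\dots,k).$$

**Definition 2.2 (D-Matrix [18])** *Let $\{1,\dots,k\}$ be split into sets* Max *and* Min *of sizes $n$ and $k-n$. Then $N$ is a* D-matrix, *and $(N,q)$ a* DGLCP, *if each row $a$ of each block $i$ reads*

$$w_a=q_a+z_i+R_az,$$

*where the row vector $R_a$ is nonnegative, has coordinate sum less than $1$, and vanishes on the set (*Max *or* Min*) that contains $i$.*

**Notational Conventions.** Add to block $i$ one row with $q_a=0$ and $R_a=0$, so that $w_a=z_i$, and call the enlarged block $A_i$. The GLCP then says precisely that

$$\min_{a\in A_i}w_a=0\qquad(i=1,\dots,k).\tag{1}$$

Vectors are compared coordinatewise. Arithmetic operations, comparisons and random draws have unit cost. In asymptotic bounds, $\log$ means $\max(1,\log_2)$.

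## 3 Solutions are Fixed Points

For $a\in A_i$ put

$$\begin{array}{lll}
x_i=z_i, & f_a(x)=R_ax-q_a, & \text{if } i\in\text{Max},\\
x_i=-z_i, & f_a(x)=R_ax+q_a, & \text{if } i\in\text{Min}.
\end{array}$$

Then $w_a=x_i-f_a(x)$ in the first case and $w_a=f_a(x)-x_i$ in the second. So (1) becomes $x=F(x)$, where

$$F_i(x)=\max_{a\in A_i}f_a(x)\quad(i\in\text{Max}),\qquad F_i(x)=\min_{a\in A_i}f_a(x)\quad(i\in\text{Min}).\tag{2}$$

A *discounted system* is any equation $x=F(x)$ of the form (2) in which every $f_a$ is affine, with nonnegative variable coefficients summing to less than $1$. From now on we work with such systems. They remain discounted if we delete rows without emptying a block. They also remain discounted if we replace $x$ by $-x$, which exchanges the players.

**Lemma 3.1 (Comparison)** *A discounted system has a unique solution $x^*$. If $x\le F(x)$, then $F(x)\le x^*$. If $x\ge F(x)$, then $F(x)\ge x^*$.*

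**Proof.** The map $F$ is a contraction in the maximum norm. By Banach's theorem it has a unique fixed point $x^*$, and $x,F(x),F(F(x)),\dots$ converges to it. Since $F$ is monotone, this sequence is nondecreasing in the first case and nonincreasing in the second. □

## 4 Strategies and Switches

**Definition 4.1** *A* strategy *$\sigma$ selects a row $\sigma_i\in A_i$ for each $i\in$* Max. *Deleting all other* Max *rows gives a map $F^\sigma$ with fixed point $x^\sigma$. To* evaluate *$\sigma$ is to compute $x^\sigma$. The* value *of $\sigma$ is $\nu(\sigma)=\sum_{i=1}^k x^\sigma_i$.*

*A row $a$ of a* Max *block $i$ is* attractive *for $\sigma$ if $f_a(x^\sigma)>x^\sigma_i$. To* switch *to $a$ is to replace $\sigma_i$ by $a$.*

**Lemma 4.2** *Let $\sigma$ and $\tau$ be strategies.*

1. *If $\tau$ arises from $\sigma$ by a switch to an attractive row, then $\nu(\tau)>\nu(\sigma)$.*
2. *If no row selected by $\tau$ is attractive for $\sigma$, then $\nu(\tau)\le\nu(\sigma)$.*
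3. *If no row at all is attractive for $\sigma$, then $x^\sigma=x^*$.*

**Proof.** We apply Lemma 3.1 at the point $x^\sigma$. In case 1, $F^\tau(x^\sigma)$ exceeds $x^\sigma$ in the switched coordinate and equals it elsewhere. Hence $x^\tau\ge F^\tau(x^\sigma)$, and the value strictly increases. In case 2, $F^\tau(x^\sigma)\le x^\sigma$, hence $x^\tau\le x^\sigma$. In case 3, $F(x^\sigma)=x^\sigma$. □

## 5 A Subexponential Algorithm on Bits

If $n=0$, a single evaluation solves the system, so let $n\ge1$.

A *table* gives, for each Max block $i$, a list of $2^{b_i}$ rows of $A_i$, with repetitions permitted. Label the entries of this list by the bit strings of length $b_i$, and let $d=\sum_i b_i$. A point of $\{0,1\}^d$ consists of one label per block, so it names a strategy. We use the same letter for both.

A *subcube* $C$ is obtained by fixing some of the $d$ bits; the others are *free*. It *allows* the entries whose labels agree with the fixed bits. The points of $C$ use only allowed entries, and a switch to an allowed entry stays in $C$, however many bits it changes. Lemma 4.2 (1, 2) therefore gives, for $\sigma\in C$,

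$$\sigma\text{ maximizes }\nu\text{ on }C\iff\text{no entry allowed by }C\text{ is attractive for }\sigma.\tag{3}$$

The procedure $\mathrm{Best}(C,\sigma)$ takes a point $\sigma\in C$. It returns a point of $C$ together with its evaluation.

1. If $C=\{\sigma\}$, evaluate $\sigma$ and return it.
2. Choose a free bit $j$ uniformly at random. Let $C_j$ be the half of $C$ that agrees with $\sigma$ in bit $j$, and let $\sigma'=\mathrm{Best}(C_j,\sigma)$.
3. If no entry allowed by $C$ is attractive for $\sigma'$, return $\sigma'$.
4. Otherwise switch $\sigma'$ to such an entry, obtaining $\tau$, and return $\mathrm{Best}(C\setminus C_j,\tau)$.

**Theorem 5.1** *$\mathrm{Best}(C,\sigma)$ returns a maximizer of $\nu$ on $C$. The expected number of evaluations is at most $e^{2\sqrt d}$.*

**Proof.** We use induction on the dimension of $C$. Write $M_j=\max_{C_j}\nu$, so that $\nu(\sigma')=M_j$. Step 3 is correct by (3). In step 4 we have $\nu(\tau)>M_j$, so $\tau$ and all maximizers lie in the subcube $C\setminus C_j$. This proves correctness.

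Associate with the call the set $S=\{\rho\in C:\nu(\rho)\ge\nu(\sigma)\}$, and say that a bit is *live* if it is not constant on $S$. The sets associated with both subcalls are contained in $S$, so no new bit becomes live. We claim that a call with $\ell$ live bits makes at most $t_\ell$ evaluations in expectation, where $(t_\ell)$ is the increasing sequence

$$t_0=1,\qquad t_\ell=t_{\ell-1}+\frac1\ell\sum_{h=0}^{\ell-1}t_h.\tag{4}$$

The claim is clear in step 1. Otherwise we condition on whether $j$ is live.

*Case 1 ($j$ is not live).* Then $S\subseteq C_j$, so $\sigma'$ maximizes $\nu$ on $C$ and step 4 is not reached. The expected cost is at most $t_\ell$.

*Case 2 ($j$ is live).* The first subcall fixes $j$, so it costs at most $t_{\ell-1}$. Sort the live bits $g$ in nondecreasing order of $M_g$. The position $u$ of $j$ in this order is uniform in $\{1,\dots,\ell\}$. A point of value greater than $M_j$ lies outside $C_g$ for each of the first $u$ bits $g$, so it differs from $\sigma$ in all of them. Since $\nu(\tau)>M_j$, none of these $u$ bits is live in the second subcall, which costs at most $t_{\ell-u}$. Averaging over $u$ gives $t_\ell$ and proves the claim.

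The solution of (4) is $t_\ell=\sum_{s\ge0}\binom\ell s\frac1{s!}$, since these numbers satisfy

$$\frac1\ell\sum_{h<\ell}t_h=\sum_s\frac1{\ell\,s!}\binom{\ell}{s+1}=\sum_s\frac1{(s+1)!}\binom{\ell-1}{s}=t_\ell-t_{\ell-1}.$$

Finally, $t_\ell\le\sum_s d^s/(s!)^2\le\big(\sum_s d^{s/2}/s!\big)^2=e^{2\sqrt d}$. □

The evaluations are the leaves of a recursion tree of depth at most $d$, and the switches are its branchings. So there are fewer switches than evaluations, and the remaining work is polynomial per evaluation.

**Corollary 5.2** *A discounted system with $P$ rows in its $n$* Max *blocks can be solved with at most $e^{2\sqrt{n\log_2(2P/n)}}$ evaluations in expectation.*

**Proof.** List all of $A_i$, repeating a row to reach the next power of two. By concavity, $d\le\sum_{i\in\text{Max}}\log_2(2|A_i|)\le n\log_2(2P/n)$. A maximizer on the whole cube yields $x^*$, by (3) and Lemma 4.2 (3). □

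**Remark.** With respect to single bit flips, $\nu$ may have many local maxima. Thus we have not reduced the problem to a binary game, and the theorems of [14, 6] cannot simply be quoted. Their argument survives because of (3). □

## 6 Very Large Blocks

For $P=n^{O(1)}$, Corollary 5.2 already gives $2^{O(\sqrt{n\log n})}$. For arbitrary $P$ we fill the table by sampling. Let $r$ be the power of two with $2n\le r<4n$. Give every Max row $a$ the weight $\mu(a)=1$, and repeat the following *round*.

1. From each Max block draw $r$ rows independently, with probabilities proportional to their weights.
2. Run Best on the whole cube of this table, obtaining $\sigma$.
3. If no row of the full system is attractive for $\sigma$, output $x^\sigma$ and stop. Otherwise double the weight of every attractive row.

**Theorem 6.1** *This algorithm solves a discounted system with $P$ rows in its $n$* Max *blocks using an expected $2^{O(\sqrt{n\log n})}\log P$ evaluations and switches. For a DGLCP, $P\le 2p$.*

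**Proof.** The output is correct by Lemma 4.2 (3). By Theorem 5.1, each round uses at most $e^{2\sqrt{n\log_2(4n)}}$ evaluations in expectation, whatever happened before. It remains to count the rounds.

Consider one round, conditioned on the past. By (3) and Lemma 4.2 (3), $x^\sigma$ is the unique solution of the system that keeps only the sampled Max rows. Let $\varphi_i$ be the fraction of the weight of Max block $i$ carried by attractive rows. Then $\mathbb E\varphi_i$ is the probability that one extra draw from this block is attractive for $\sigma$.

Let $y$ solve the sampled system with the extra draw included. One of the $r+1$ draws in block $i$ attains the maximum defining $y_i$. If any other draw $a$ is deleted, $y$ remains the solution, and $f_a(y)\le y_i$. So at most one of the $r+1$ draws is attractive at the solution obtained without it. By symmetry,

$$\mathbb E\varphi_i\le\frac1{r+1}<\frac1{2n}.$$

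Now fix a strategy $\sigma^*$ of maximum value in the full system, and put

$$\Phi=\sum_{i\in\text{Max}}\ln\frac{\mu(A_i)}{\mu(\sigma^*_i)}\ \ge 0,$$

where $\mu(A_i)$ is the total weight of block $i$. Initially $\Phi\le n\ln P$. In one round the numerators add $\sum_i\ln(1+\varphi_i)\le\sum_i\varphi_i$ to $\Phi$, which is at most $1/2$ in expectation. In a round that does not stop, $\nu(\sigma)<\nu(\sigma^*)$ by Lemma 4.2 (1). By Lemma 4.2 (2), some $\sigma_i^*$ is then attractive, so a denominator doubles.

If $K$ is the number of rounds, truncated at any fixed positive integer, it follows that

$$0\le n\ln P+\tfrac12\,\mathbb EK-(\mathbb EK-1)\ln2.$$

Since $\ln2-\frac12>\frac16$, we get $\mathbb EK\le6(n\ln P+1)$. By monotone convergence the same bound holds without truncation. □

## 7 Solving the One-Player Problems

It remains to evaluate strategies. The same algorithm can do this.

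**Theorem 7.1** *A DGLCP with $p$ rows and $k$ blocks, $n$ of them owned by* Max, *has a unique solution, which can be found in an expected*

$$p^{O(1)}\,2^{O(\sqrt{n\log n}+\sqrt{(k-n)\log(k-n)})}$$

*operations.*

**Proof.** Existence and uniqueness follow from Lemma 3.1. Apply Theorem 6.1. Each evaluation asks for the solution of a discounted system $x=F^\sigma(x)$. After exchanging the players, this system has $k-n$ Max blocks and a single row in every Min block. Apply Theorem 6.1 to it. Now an evaluation is a $k\times k$ linear system with a unique solution, which Gaussian elimination finds. The inner bound holds for every $\sigma$, so the two bounds multiply. □

**Remark.** For rational input the numbers stay short. Every $x^\sigma$ solves a linear system made of input rows. The weights keep polynomial length if the algorithm of Section 6 is restarted after $\lceil12(n\ln P+1)\rceil$ rounds, which by Markov's inequality at most doubles the expected cost. □

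Alternatively, an evaluation is one linear program. The condition $x\le F^\sigma(x)$ consists of the linear inequalities $x_i\le f_a(x)$, one for each remaining row $a$ of each block $i$. The point $x^\sigma$ satisfies them and, by Lemma 3.1, dominates every point that does. So $x^\sigma$ is the unique solution of

$$\text{maximize }\sum_i x_i\quad\text{subject to}\quad x\le F^\sigma(x).\tag{5}$$

**Theorem 7.2** *Given a strongly polynomial subroutine for (5), a DGLCP as in Theorem 7.1 can be solved in an expected $p^{O(1)}2^{O(\sqrt{m\log m})}$ operations, where $m=\min(n,k-n)$.*

**Proof.** Definition 2.2 is symmetric in the players, so we may assume $n=m$. Apply Theorem 6.1, using the subroutine for the evaluations. □

**Remarks.**

1. The subroutine imported in [18] is a strongly polynomial algorithm for Z-matrix GLCPs, attributed there to Venkateswaran. It serves here too. Substituting $z_i=-q_{\sigma_i}-R_{\sigma_i}z$, for $i\in$ Max, into the Min rows turns $x=F^\sigma(x)$ into a GLCP in the Min variables with nonpositive off-diagonal entries, that is, a Z-matrix GLCP.

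2. The recent preprints [16, 13] also supply the subroutine. By [13, Theorem 1], a linear program with real data, $u$ constraints and $v$ variables can be solved deterministically in $O(vu^2+u^{50})$ operations, with numbers of polynomial length on rational input.

3. If a factor polynomial in the bit length $L$ of a rational instance is acceptable, any polynomial time linear programming algorithm [12] suffices. The same proof then gives an expected $L^{O(1)}2^{O(\sqrt{m\log m})}$ bit operations. □

## 8 Application: Discounted Stochastic Games

The optimality equations of a discounted turn-based stochastic game [17] form a discounted system, whether or not the game is bipartite. Suppose Max has $n$ states and $P\ge2n$ actions. Corollary 5.2 solves the game with an expected $e^{O(\sqrt{n\log(P/n)})}$ strategy evaluations.

A bound of this form follows from the more elaborate algorithm of Hansen and Zwick [9]. Zwick [19] proves it for the unmodified algorithm of [15], with a better constant in the exponent than ours. Here it needs only recurrence (4).

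## 9 Conclusions

Strongly subexponential solvability of D-matrix GLCPs follows from a comparison principle and a recurrence in one variable, with a sampling step when blocks are very large. The sharper bound in terms of $\min(n,k-n)$ still relies on a fast one-player subroutine, as it does in [18]. It would be interesting to obtain that bound, independently of the numbers in the input, by equally elementary means.

## References

[1] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[2] H. Björklund and S. Vorobyov. Combinatorial structure and randomized subexponential algorithms for infinite games. *Theoretical Computer Science*, 349:347–360, 2005.

[3] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

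[4] R. W. Cottle and G. B. Dantzig. A generalization of the linear complementarity problem. *Journal of Combinatorial Theory*, 8:79–90, 1970.

[5] B. Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM Journal on Computing*, 24:1018–1035, 1995.

[6] B. Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures & Algorithms*, 20:353–381, 2002.

[7] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[8] N. Halman. Simple stochastic games, parity games, mean payoff games and discounted payoff games are all LP-type problems. *Algorithmica*, 49:37–50, 2007.

[9] T. D. Hansen and U. Zwick. An improved version of the Random-Facet pivoting rule for the simplex algorithm. In *47th ACM STOC*, 2015.

[10] A. J. Hoffman and R. M. Karp. On nonterminating stochastic games. *Management Science*, 12:359–370, 1966.

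[11] G. Kalai. A subexponential randomized simplex algorithm. In *24th ACM STOC*, pages 475–482, 1992.

[12] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[13] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[14] W. Ludwig. A subexponential randomized algorithm for the simple stochastic game problem. *Information and Computation*, 117:151–155, 1995.

[15] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[16] OpenAI. Strongly polynomial linear programming. Unreviewed preprint, November 24, 2026. `github.com/openai/math`.

[17] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

[18] O. Svensson and S. Vorobyov. A subexponential algorithm for a subclass of P-matrix generalized linear complementarity problems. DIMACS Technical Report 2005-20, June 2005.

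[19] U. Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
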